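# Sharp Thresholds for Clustering High-dimensional Time Series into Small Groups via Shared Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity measure is useful when it ranks the members of a cluster above unrelated series. We determine how well this can be done for $d$ series of length $T\sim\tau\log d$ from a Gaussian vector autoregression with a block diagonal transition matrix. We assume uniform stability, well-conditioned noise, and clusters of size at most a constant $m$. For every $\varepsilon>0$ we construct a measure under which, with high probability, a series $j$ from the cluster of $i$ has rank at most $d^{\Delta_{ij}+\varepsilon}$, with an explicit exponent $\Delta_{ij}$. When the clusters are independent, no measure improves this exponent for more than a vanishing fraction of the pairs, even if it knows the parameters. An independent cluster therefore emerges in stages, and becomes recoverable as a whole at $T=(\log d)/\sigma$, where $\sigma$ is its shared information rate. This length also suffices when the noise is correlated across clusters, provided that all clusters are above their thresholds and are connected by entries bounded away from zero. For white noise and weak coupling, $\sigma$ is to leading order a spanning tree packing number of the squared cross-predictabilities. Our algorithm takes time $d^{m+o(1)}$.

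## 1 INTRODUCTION

Clustering methods for time series usually begin by assigning a similarity to each pair of series. Hong, Gu and Whitehouse [11] proposed cross-predictability, the size of an entry in the transition matrix of a vector autoregression (VAR), and estimated it with a regularized Dantzig selector. They state a guarantee for length $T=O(\log d)$. Their simulations plot accuracy against $T/\log d$, mostly for clusters of four series, and compare several similarity measures.

This suggests a question. *For a given value of $T/\log d$, what is the best possible similarity measure, and which pairs of series can it link?*

We answer the question for Gaussian VARs with bounded cluster size, uniform stability and well-conditioned noise. We judge a measure by the rank that a series gives to a member of its own cluster. We obtain three results.

1. **The optimal rank.** One measure, which does not use the parameters, achieves rank $d^{\Delta_{ij}+\varepsilon}$. For every model with independent clusters, this exponent is optimal for all but a vanishing fraction of the pairs.
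2. **The threshold for clustering.** The critical length for an independent cluster is $(\log d)/\sigma$, with the leading constant exact. If every cluster is above its threshold and is connected by entries bounded away from zero, the same length suffices under any well-conditioned noise covariance. No smallness condition on correlations across clusters is needed.
3. **The cost of working one equation at a time.** Take white noise and dense, weakly coupled clusters of size $m$. At about $m/2$ times the critical length, the Dantzig selector of [11] still finds no edge inside a typical cluster, for any tuning parameter in the range prescribed there.

Our recovery guarantees hold for each cluster with probability tending to one, and hence for all but a vanishing fraction of the series. We do not determine the threshold for recovering all clusters simultaneously.

**Notations** Logarithms are natural. We write $\mathcal C(i)$ for the cluster of series $i$, and $X_S$ for the $T$ observations of the series in $S$. For a matrix $f$, $f_S$ is its principal submatrix on $S$. For a matrix-valued function, $\|f\|_\infty=\sup_\omega\|f(\omega)\|_2$. A partition $\mathcal P$ has $|\mathcal P|$ parts, and it *separates* $i$ and $j$ if they lie in different parts.

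## 2 RELATED WORK

**Estimation and Clustering of VARs** Sparse transition matrices can be estimated from $O(\log d)$ observations by the Lasso or the Dantzig selector [1, 10]. Symmetric ones can be estimated entrywise at this order under white noise [20]. Spectral clustering recovers large communities in block model VARs when $T$ exceeds $d$ [14]. These results give rates rather than sharp thresholds.

**Shared Information** The quantity $\sigma$ arose as the capacity of secret key agreement [5, 3]. Chan et al. [4] used it to define a hierarchy of clusters for a known joint distribution. Proposition 4.3 below belongs to their theory, and we include a proof for completeness. The connection with tree packing is known for pairwise independent networks [16]. Raman and Varshney [17] use an empirical version of $\sigma$ for consistent clustering of images. We show that the levels of this hierarchy are exactly the sample sizes at which recovery becomes possible.

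**Planted Matchings** Clusters of two series, with known parameters and independent samples, correspond to database alignment. There, almost exact recovery begins when the mutual information of a pair reaches $\log d$ [6]; see also [12]. That additional views can lower a matching threshold has been observed for noisy copies of a point cloud [21]. Recovery in stages occurs for planted subgraphs [13]. We are not aware of earlier results on the optimal rank, or on the sharp threshold for general groups with different and unknown laws. Our upper bound uses the change of measure familiar from universal decoding, and our lower bound refines Fano's inequality.

## 3 METHODOLOGY

### 3.1 The VAR Model

We observe $T$ consecutive values of the stationary process
$$X_{t+1}=AX_t+Z_t,\qquad Z_t\overset{\text{iid}}{\sim}N(0,\Psi),\qquad X_t\in\mathbb R^d .$$
The series are partitioned into unknown clusters, and $A_{ij}=0$ whenever $i$ and $j$ lie in different clusters. Fix constants $m\ge2$, $K\ge2$ and $\tau>0$. Let $\mathcal M$ be the class of models with clusters of size at most $m$ and
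$$\|A\|_2\le 1-1/K,\qquad K^{-1}I\preceq\Psi\preceq KI .$$
All limits are taken as $d\to\infty$ with $T/\log d\to\tau$. Clusters may differ in size and in parameters. We call them *independent* when $\Psi$ is also block diagonal.

The spectral density of the process is
$$f(\omega)=(I-Ae^{-\mathrm i\omega})^{-1}\Psi(I-Ae^{-\mathrm i\omega})^{-*}.$$
Put $B=4K^4$. Let $\mathcal G_n$ be the set of spectral densities $g$ of real $n$-dimensional stationary processes that satisfy $B^{-1}I\preceq g\preceq BI$ and are $B$-Lipschitz in $\omega$. Then $f_S\in\mathcal G_{|S|}$ for every $S$. By the Arzelà–Ascoli theorem, $\mathcal G_n$ is compact under $\|\cdot\|_\infty$. We write $p_g$ for the density of $T$ observations of the centered Gaussian process with spectral density $g$.

### 3.2 The Proposed Clustering Algorithm

Choose $\delta>0$ and, for each $n\le m$, a finite $\delta$-net $\mathcal N_n\subset\mathcal G_n$. The fit of a set of series is
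$$M(S)=\max_{g\in\mathcal N_{|S|}}\log p_g(X_S).$$
Our similarity measure is
$$\hat s_{ij}=\max_{\substack{S\ni i,j\\ |S|\le m}}\ \min_{\mathcal P}\left\{\frac{M(S)-\sum_{P\in\mathcal P}M(P)}{\log d}-(|\mathcal P|-1)\right\},\tag{3.1}$$
where $\mathcal P$ ranges over the partitions of $S$ that separate $i$ and $j$.

> **Algorithm 1: Clustering by Shared Information**
>
> **Input:** the series, the constants $m,K$, and tolerances $\varepsilon,\delta$.
>
> 1. Compute $\hat s_{ij}$ for all $i\ne j$.
> 2. Set $\mathcal L_i=\{i\}\cup\{j:\hat s_{ij}\ge\varepsilon/2\}$.
> 3. Regress $X_{t+1,i}$ on $(X_{t,j})_{j\in\mathcal L_i}$ by least squares. Take the coefficients, padded with zeros, as row $i$ of $\hat A$.
> 4. Join $i$ and $j$ if $\max(|\hat A_{ij}|,|\hat A_{ji}|)\ge1/(2K)$.
>
> **Output:** the connected components.

### 3.3 Discussion

There are about $d^{r-1}$ ways to attach $r-1$ unrelated pieces to a given series. The penalty in (3.1) pays for this search. The maximum lets other series testify that $i$ and $j$ belong together. The minimum prevents a set from being credited for dependence that lies entirely within its pieces.

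Steps 1 and 2 find dependent series. Steps 3 and 4 discard those whose dependence comes only from noise shared across clusters. The running time is $d^{m+o(1)}$, since the nets have constant size and $T=O(\log d)$.

## 4 MAIN RESULTS

### 4.1 Preliminaries

**Definition 4.1** (Rank). A *similarity measure* is any real matrix $W$ computed from the data. For $j\ne i$, the rank of $j$ seen from $i$ is
$$R_{ij}=\#\{v\ne i:W_{iv}\ge W_{ij}\}.$$

**Definition 4.2** (Shared Information). For a partition $\mathcal P$ of a set $S$ of series, let
$$J(\mathcal P)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{\prod_{P\in\mathcal P}\det f_P(\omega)}{\det f_S(\omega)}\,d\omega,\qquad \sigma(S)=\min_{|\mathcal P|\ge2}\frac{J(\mathcal P)}{|\mathcal P|-1}.$$
For distinct $i,j$ in a cluster $\mathcal C$, let
$$\gamma_{ij}=\max_{\{i,j\}\subseteq S\subseteq\mathcal C}\sigma(S),\qquad s_{ij}=\max_{\{i,j\}\subseteq S\subseteq\mathcal C}\ \min_{\mathcal P}\big\{\tau J(\mathcal P)-(|\mathcal P|-1)\big\},$$
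where $\mathcal P$ ranges over the partitions of $S$ that separate $i$ and $j$. The *rank exponent* is $\Delta_{ij}=\max(-s_{ij},0)$.

For two parts, $2J$ is Geweke's measure of linear dependence [8], the sum of the two Granger feedback terms and the instantaneous term. The quantities $\gamma_{ij}$ and $s_{ij}$ depend only on the blocks of $A$ and $\Psi$ that belong to $\mathcal C$.

**Proposition 4.3.** *Let $i,j,l$ be distinct members of a cluster $\mathcal C$.*

*(a) If $\tau\gamma_{ij}\ge1$, then $s_{ij}\ge\tau\gamma_{ij}-1$. If $\tau\gamma_{ij}\le1$, then $s_{ij}\le\tau\gamma_{ij}-1$.*

*(b) We have $\gamma_{il}\ge\min(\gamma_{ij},\gamma_{jl})$. The smallest $\gamma_{ij}$ over pairs in $\mathcal C$ equals $\sigma(\mathcal C)$.*

In particular, $\Delta_{ij}=0$ exactly when $\tau\gamma_{ij}\ge1$.

### 4.2 Theoretical Guarantees

**Theorem 4.4** (Achievable Rank). *Fix $\varepsilon>0$, take $\delta$ small enough in terms of $m,K,\tau,\varepsilon$, and let $W=\hat s$. Uniformly over models in $\mathcal M$ and over distinct $i,j$ in a common cluster,*
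$$\mathbb P\big(R_{ij}\le d^{\Delta_{ij}+\varepsilon}\big)\to1 .$$
*If the clusters are independent and $s_{ij}\ge\varepsilon$, then with probability tending to one, $\hat s_{ij}>\hat s_{iv}$ for every $v\notin\mathcal C(i)$.*

For lower bounds, the series are presented in a uniformly random order. A procedure may use the presented data, the true $(A,\Psi)$ in its original order, and independent randomness.

**Theorem 4.5** (Optimality). *Fix $\varepsilon>0$. For every sequence of models in $\mathcal M$ with independent clusters and every similarity measure,*
$$\sum_i\ \sum_{j\in\mathcal C(i)\setminus\{i\}}\mathbb P\big(R_{ij}\le d^{\Delta_{ij}-\varepsilon}\big)=o(d).$$

**Theorem 4.6** (Threshold for Clustering). *Fix $\varepsilon>0$ and consider models in $\mathcal M$.*

*(a) Suppose that every cluster with at least two members has $\tau\sigma(\mathcal C)\ge1+\varepsilon$ and is connected, ignoring directions, by entries with $|A_{ij}|\ge1/K$. For $\delta$ small enough, each cluster appears in the output of Algorithm 1 with probability tending to one, uniformly over clusters and models.*

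*(b) Suppose that the clusters are independent. For every procedure that outputs a partition, the expected number of clusters that have $\tau\sigma(\mathcal C)\le1-\varepsilon$ and appear in the output is $o(d)$.*

The proofs are in Appendix A.

**Remark 4.7** (Recovery in Stages). By Proposition 4.3(b), the relation $\gamma_{ij}>1/\tau$ divides each cluster into groups, which merge as $\tau$ grows. Suppose that the clusters are independent and $\tau$ stays away from the critical values $1/\gamma_{ij}$. Then the members of a group outrank all unrelated series. A member of another group of the same cluster typically remains hidden among polynomially many candidates.

**Remark 4.8** (Correlated Noise). Replacing $\Psi$ by its block diagonal part keeps a model in $\mathcal M$ and leaves each $\sigma(\mathcal C)$ unchanged. Under the connectivity assumption of Theorem 4.6(a), independence is therefore the least favorable case, including the leading constant. By comparison, the condition in [11] limits the covariance between clusters.

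**Remark 4.9** (Adaptivity). The lower bound holds for each sequence of models and lets the procedure know its parameters. The upper bound uses only $m$, $K$ and $\tau$. Ignorance of the parameters, the cluster sizes and the number of clusters thus costs nothing in the exponent.

## 5 EXAMPLES

We evaluate the threshold in terms of cross-predictability and compare it with the estimator of [11]. Throughout this section, $\Psi=I$.

### 5.1 Weak Coupling

**Proposition 5.1.** *Suppose that $|A_{ij}|\le a\le1/(2m)$ for all $i,j$, and put $w_{ij}=(A_{ij}^2+A_{ji}^2)/2$. For every partition $\mathcal P$ of a subset of a cluster,*
$$J(\mathcal P)=\sum_{\{i,j\}\text{ separated by }\mathcal P}w_{ij}+O_m(a^3).$$

By the theorem of Tutte and Nash-Williams [19, 15], the minimum over partitions of the separated weight divided by $|\mathcal P|-1$ equals the fractional spanning tree packing number. This is the largest total weight of spanning trees that fits within the edge capacities $w_{ij}$. Hence $\sigma(\mathcal C)$ equals this number up to $O_m(a^3)$.

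Consider a *dense* cluster, which has $m$ members and $|A_{ij}|=a$ for all $i\ne j$. Its critical length is
$$T=\frac{2+O_m(a)}{ma^2}\,\log d .\tag{5.1}$$
Below this length, fix $x=\tau a^2<2/m$ and let $a\to0$. For a witness set of size $n$, the minimum in $s_{ij}$ is attained at the partition into singletons and tends to $(n-1)(nx/2-1)$. This is convex in $n$, so
$$\Delta_{ij}\to\min\{\,1-x,\ (m-1)(1-mx/2)\,\}.$$
At first, nothing improves on examining the pair alone. For $m\ge3$, the whole cluster becomes the better witness shortly before the threshold, and the exponent then falls rapidly to zero.

### 5.2 The Regularized Dantzig Selector

The estimator of [11] takes row $i$ of $\hat A$ to be a minimizer of
$$\lambda\|\hat\Sigma\beta-b\|_\infty+\|\beta\|_1,\tag{5.2}$$
where $\hat\Sigma=\frac1{T-1}\sum_{t<T}X_tX_t^\top$ and $b=\frac1{T-1}\sum_{t<T}X_tX_{t+1,i}$. The range prescribed in [11, (4.1) and (4.3)] satisfies $\lambda<\frac1{16}\sqrt{T/(6\log d)}$ when $\Psi=I$. For large $d$, this implies $\lambda\le\sqrt\tau/39$.

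**Proposition 5.2.** *There is $\tau_0(m)$ with the following property. Suppose that $\tau\ge\tau_0(m)$ and $|A_{ij}|\le\tau^{-1/2}$ for all $i,j$. For each $i$, with probability tending to one, every minimizer of (5.2), for every $0<\lambda\le\sqrt\tau/39$, vanishes on $\mathcal C(i)$.*

Thus, for dense clusters with small $a$, the affinity graph of [11] has no edge inside a typical cluster at $T\sim a^{-2}\log d$. This is about $m/2$ times the length (5.1), beyond which Algorithm 1 succeeds. The selector needs individual entries to stand out among $d$ competitors, whereas (3.1) pools the $m(m-1)$ entries of a cluster and pays for only $m-1$ searches.

## 6 CONCLUSIONS

For Gaussian VARs with small independent clusters, we have found the best rank exponent that a similarity measure can achieve, and a measure that achieves it without knowing the parameters. The resulting thresholds are the levels of the shared information hierarchy. We leave open the threshold for recovering all clusters at once, the case of growing cluster sizes, and whether the threshold can be reached in time $d^{C}$ with $C$ independent of $m$.

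## References

[1] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 2015.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] C. Chan, A. Al-Bashabsheh, J. Ebrahimi, T. Kaced, and T. Liu. Multivariate mutual information inspired by secret-key agreement. *Proceedings of the IEEE*, 2015.

[4] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu. Info-clustering: A mathematical theory for data clustering. *IEEE Transactions on Molecular, Biological and Multi-Scale Communications*, 2016.

[5] I. Csiszár and P. Narayan. Secrecy capacities for multiple terminals. *IEEE Transactions on Information Theory*, 2004.

[6] O. E. Dai, D. Cullina, and N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.

[7] R. Fano. *Transmission of Information*. MIT Press, 1961.

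[8] J. Geweke. Measurement of linear dependence and feedback between multiple time series. *Journal of the American Statistical Association*, 1982.

[9] J. Gutiérrez-Gutiérrez and P. M. Crespo. Block Toeplitz matrices: Asymptotic results and applications. *Foundations and Trends in Communications and Information Theory*, 2012.

[10] F. Han, H. Lu, and H. Liu. A direct estimation of high dimensional stationary vector autoregressions. *Journal of Machine Learning Research*, 2015.

[11] D. Hong, Q. Gu, and K. Whitehouse. High-dimensional time series clustering via cross-predictability. *AISTATS*, 2017.

[12] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. *SODA*, 2022.

[13] D. Lee, F. Pernice, A. Rajaraman, and I. Zadik. The fundamental limits of recovering planted subgraphs. *COLT*, 2025.

[14] B. Martin, J. Agterberg, M. Cucuringu, A. Luati, and F. Sanna Passino. Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922, 2026.

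[15] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 1961.

[16] S. Nitinawarat, C. Ye, A. Barg, P. Narayan, and A. Reznik. Secret key generation for a pairwise independent network model. *IEEE Transactions on Information Theory*, 2010.

[17] R. K. Raman and L. R. Varshney. Universal joint image clustering and registration using multivariate information measures. *IEEE Journal of Selected Topics in Signal Processing*, 2018.

[18] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[19] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society*, 1961.

[20] M. Vu, A. Y. Lokhov, and M. Vuffray. Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337, 2025.

[21] T. Wee, K. Yang, Z. Fan, and C. Mao. Geometric planted matchings in high dimensions: The power of multiple views. Preprint, 2026. Cited from memory.

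## A PROOFS

Write $L=\log d$. Constants in $O(\cdot)$ depend only on $m,K,\tau$, and never on $\delta$. Terms $o(\cdot)$ are uniform over $\mathcal M$ for fixed $\delta$. We write $J_g$ for $J$ computed from a spectral density $g$.

Call a collection of series *tame* if each has squared norm at most $DT$. By the chi-squared tail bound and a union bound, we can fix $D=D(K,\tau)$ so that the whole data set is tame with probability $1-o(1)$.

### A.1 Gaussian Estimates

For a partition $\mathcal P$ of the coordinates of $g$, put
$$\ell_{g,\mathcal P}(y)=\log p_g(y)-\sum_{P\in\mathcal P}\log p_{g_P}(y_P).$$

**Lemma A.1.** *Let $n\le m$ and $g,g'\in\mathcal G_n$.*

*(a) We have $|\log p_g(y)-\log p_{g'}(y)|=O(\|g-g'\|_\infty)(T+\|y\|^2)$ and $|J_g(\mathcal P)-J_{g'}(\mathcal P)|=O(\|g-g'\|_\infty)$.*

*(b) Under $p_g$, we have $\mathbb E\,|\ell_{g,\mathcal P}/T-J_g(\mathcal P)|\to0$, uniformly in $g$.*

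*Proof.* The covariance matrix $\Gamma_g$ of $p_g$ is block Toeplitz, with eigenvalues in $[B^{-1},B]$, and $\|\Gamma_g-\Gamma_{g'}\|_2\le\|g-g'\|_\infty$. The two log determinants therefore differ by at most $nTB\|g-g'\|_\infty$. The two inverses differ in norm by at most $B^2\|g-g'\|_\infty$. This gives the first claim of (a). The same estimate for log determinants, applied at each frequency, gives the second.

Szegő's theorem [9] states that $T^{-1}\log\det\Gamma_g\to\frac1{2\pi}\int\log\det g$ for continuous positive definite $g$. The convergence is uniform on the compact set $\mathcal G_n$, because these functions of $g$ are uniformly Lipschitz. Each quadratic form in $\ell_{g,\mathcal P}$ is a chi-squared variable with standard deviation $O(\sqrt T)$, and their means cancel. This proves (b). ∎

In particular, spectral densities at distance $O(\delta)$ give likelihoods within a factor $d^{O(\delta)}$ on tame data.

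We use two further properties of $J$. By its definition, refining one part of $\mathcal P$ by a partition $\mathcal Q$ increases $J$ by $J(\mathcal Q)$. By (b), $J$ is a limit of normalized relative entropies, so deleting series cannot increase it [18].

### A.2 Proof of Proposition 4.3

(a) Let $\gamma'$ be the maximum over $S$ of the minimum of $J(\mathcal P)/(|\mathcal P|-1)$ over partitions that separate $i$ and $j$. Clearly $\gamma'\ge\gamma_{ij}$.

For the reverse inequality, let $S$ attain $\gamma'$ and let $t<\gamma'$. Choose $\mathcal P$ to maximize $t(|\mathcal P|-1)-J(\mathcal P)$ over all partitions of $S$, including the trivial one. The maximum is nonnegative, so $\mathcal P$ does not separate $i$ and $j$. Let $S'$ be the part containing both. No refinement of $S'$ improves the objective, so $\sigma(S')\ge t$. Hence $\gamma'=\gamma_{ij}$.

If $\tau\gamma'\ge1$, then for some $S$ every separating partition satisfies
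$$\tau J(\mathcal P)-(|\mathcal P|-1)\ge(\tau\gamma'-1)(|\mathcal P|-1)\ge\tau\gamma'-1 .$$
If $\tau\gamma'\le1$, then every $S$ has a separating partition for which both inequalities are reversed. This proves (a).

(b) We show that $\sigma(S\cup S')\ge t:=\min(\sigma(S),\sigma(S'))$ whenever $S\cap S'\ne\emptyset$. Take a partition of $S\cup S'$ into $r$ parts, of which $r_1$ meet $S$. Let $U$ be the union of those $r_1$ parts.

The value of $J$ is a sum of two terms. The first comes from the $r_1$ parts of $U$, and is at least $t(r_1-1)$ by restriction to $S$. The second comes from $U$ together with the other $r-r_1$ parts, and is at least $t(r-r_1)$ by restriction to $S'$. The total is at least $t(r-1)$, as required.

Applying this to the sets that attain $\gamma_{ij}$ and $\gamma_{jl}$ gives the first claim. Now fix $i$ and take the union of the sets that attain $\gamma_{ij}$ for all $j$. This union is $\mathcal C$, so $\sigma(\mathcal C)\ge\min_j\gamma_{ij}$. Conversely, $\gamma_{ij}\ge\sigma(\mathcal C)$ by definition. ∎

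### A.3 Proof of Theorem 4.4

**Lemma A.2.** *There is $c=c(m,K,\tau)$ such that the following holds for each $\delta>0$. Every $i$ has a nonrandom set $N_i\supseteq\mathcal C(i)$, whose size is bounded in terms of $m,K,\delta$, and which equals $\mathcal C(i)$ when the clusters are independent. Each of the following events has probability $1-o(1)$, uniformly in $i$ and $x\in\mathbb R$:*

*(a) $\hat s_{ij}\ge s_{ij}-c\delta$ for every $j\in\mathcal C(i)\setminus\{i\}$;*

*(b) $\#\{v\notin N_i:\hat s_{iv}\ge x\}\le d^{-x+c\delta}$.*

*Proof.* (a) Let $S$ attain $s_{ij}$. On tame data, $M(S)\ge\log p_{f_S}(X_S)-O(\delta)L$. For $P\subset S$, each ratio $p_g(X_P)/p_{f_P}(X_P)$ has mean one. Markov's inequality and a union bound over the net give $M(P)\le\log p_{f_P}(X_P)+\delta L$ with probability $1-o(1)$. By Lemma A.1(b), all partitions of $S$ then satisfy
$$M(S)-\sum_{P\in\mathcal P}M(P)\ge\big(\tau J(\mathcal P)-O(\delta)\big)L$$
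with probability $1-o(1)$.

(b) Call two series adjacent if they share a cluster, or if their clusters satisfy $\|\Psi_{\mathcal C,\mathcal C'}\|_2>\delta$. Since $\sum_{\mathcal C'}\|\Psi_{\mathcal C,\mathcal C'}\|_F^2\le mK^2$, this graph has degree at most $m(1+mK^2/\delta^2)$. Let $N_i$ be the ball of radius $m$ around $i$.

For $|S|\le m$, let $\mathcal P_S$ be the partition of $S$ into the connected components of the induced graph, and put $r=|\mathcal P_S|$. If $i,v\in S$ and $v\notin N_i$, then $\mathcal P_S$ separates $i$ and $v$. The number of sets $S\ni i$ with $r$ components is at most $C_\delta d^{r-1}$, where $C_\delta$ does not depend on $d$.

Because $A$ is block diagonal, $\|f_{\mathcal C,\mathcal C'}\|_\infty\le K^2\|\Psi_{\mathcal C,\mathcal C'}\|_2$. Hence $f_S$ is within $O(\delta)$ of its block diagonal part along $\mathcal P_S$, which also belongs to $\mathcal G_{|S|}$. On tame data, Lemma A.1(a) gives
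$$p_{f_S}(X_S)\le d^{O(\delta)}\exp\sum_{P\in\mathcal P_S}M(P).$$
If $S$ witnesses $\hat s_{iv}\ge x$ for some $v\notin N_i$, the right side is at most
$$d^{O(\delta)-x-(r-1)}e^{M(S)}\le d^{O(\delta)-x-(r-1)}\sum_{g\in\mathcal N_{|S|}}p_g(X_S).$$
Integrating shows that $S$ is such a witness and is tame with probability at most $|\mathcal N_{|S|}|\,d^{O(\delta)-x-(r-1)}$.

Each $S$ contains at most $m$ series $v$. Summing over $S$, the expected count in (b), restricted to tame data, is at most $C'_\delta d^{-x+O(\delta)}$. Markov's inequality finishes the proof. ∎

To prove the theorem, take $2c\delta<\varepsilon$ and $x=s_{ij}-c\delta$. With probability $1-o(1)$,
$$R_{ij}\le|N_i|+d^{-s_{ij}+2c\delta}\le d^{\Delta_{ij}+\varepsilon}.$$
If $s_{ij}\ge\varepsilon$, the count in Lemma A.2(b) is below one and therefore zero. For independent clusters $N_i=\mathcal C(i)$, which gives the second claim. ∎

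### A.4 Proof of Theorem 4.5

We bound the conditional entropy of a cluster from both sides, in the manner of Fano [7]. The bounds agree to first order, and a short list of candidates would force the upper bound below the lower one.

Since $R_{ij}\ge1$, only pairs with $\Delta_{ij}=-s_{ij}\ge\varepsilon$ contribute to the sum.

**Step 1: Reduction to similar clusters.** Fix $\delta>0$ and number the members of each cluster. Group the clusters into classes by their size $n$ and by a net point $g\in\mathcal N_n$ within $\delta$ of their spectral density. The number of classes does not depend on $d$. Classes with fewer than $d/L$ clusters therefore contain $o(d)$ series in total, and we discard them.

Fix a class with $k\ge d/L$ clusters, and two positions within its clusters, which we call 1 and 2. Let $s$ be the value of $s_{12}$ computed from $g$. By Lemma A.1(a), it is within $O(\delta)$ of the true value in every cluster of the class.

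The *label* of a series is its place in the random order. Reveal the labels and data of all series outside the class. Reveal also, for each position, the set of $k$ labels that occupy it. What remains unknown is a collection $\pi$ of $n$ independent uniform bijections from the clusters to these label sets. Let $Y$ denote everything the procedure now sees, including its own randomness.

A *tuple* consists of one label for each position. Let $\mathcal T$ be the set of the $k$ true tuples. Choose a label $V$ in position 1 uniformly and independently, and let $t_V$ be the true tuple that contains it. For partitions of the $n$ positions, including the trivial one, define
$$F(\mathcal P)=|\mathcal P|-1-\tau J_g(\mathcal P).$$
Let $F^*$ be the maximum of $F$. Let $F'$ be its maximum over partitions that do not separate 1 and 2.

Take a partition attaining $F'$, and let $S$ be its part containing 1 and 2. By the definition of $s$, some partition $\mathcal Q$ of $S$ has $\tau J_g(\mathcal Q)-(|\mathcal Q|-1)\le s$. Refining $S$ by $\mathcal Q$ gives
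$$F'-s\le F^*.\tag{A.1}$$

**Step 2: A lower bound on the entropy.** Let $\mathcal P$ attain $F^*$, and put $r=|\mathcal P|$. Let $\mathcal Z$ record, for each part of $\mathcal P$, the unordered set of restrictions of the true tuples to that part. Given $\mathcal Z$, the set $\mathcal T$ is uniform over $(k!)^{r-1}$ possibilities.

Let $Q_{\mathcal Z}$ be the law under which these restricted tuples carry independent data, with density $p_{g_P}$ for part $P$. This law depends only on $\mathcal Z$. By Lemma A.1, the relative entropy from the law of the class's data given $\pi$ to $Q_{\mathcal Z}$ is at most $kL(\tau J_g(\mathcal P)+O(\delta)+o(1))$. Hence the same bound holds for $I(\mathcal T;Y\mid\mathcal Z)\le I(\pi;Y\mid\mathcal Z)$.

Since $\log k!=kL(1-o(1))$, we obtain
$$H(\mathcal T\mid Y)\ge H(\mathcal T\mid Y,\mathcal Z)\ge kL\big(F^*-O(\delta)-o(1)\big).$$
The set $\mathcal T$ is determined by the tuples through the $k$ labels in position 1. Subadditivity of entropy gives
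$$H(t_V\mid Y,V)\ge L\big(F^*-O(\delta)-o(1)\big).\tag{A.2}$$

**Step 3: Counting plausible tuples.** Call a tuple *typical* if its data $y$ are tame and
$$\ell_{g,\mathcal P}(y)\ge\big(\tau J_g(\mathcal P)-c_1\delta\big)L\qquad\text{for every }\mathcal P .$$
By Lemma A.1, we can choose $c_1=c_1(m,K,\tau)$ so that each true tuple is typical with probability $1-o(1)$.

Condition on $\pi$ and $V$. The *pattern* of a tuple is the partition of its positions according to the true clusters of its labels. At most $d^{|\mathcal P|-1}$ tuples through $V$ have pattern $\mathcal P$.

For such a tuple, the parts carry independent data. On the typical set, its density is at most
$$d^{O(\delta)}\prod_{P\in\mathcal P}p_{g_P}(y_P)\le d^{-\tau J_g(\mathcal P)+O(\delta)}\,p_g(y).$$
It is therefore typical with probability at most $d^{-\tau J_g(\mathcal P)+O(\delta)}$.

Let $N$ count the typical tuples through $V$. Let $N'$ count those that also contain the label of $t_V$ in position 2. The patterns of the latter tuples do not separate 1 and 2. Summing over patterns and applying Markov's inequality, we find $c_2=c_2(m,K,\tau)$ such that, with probability $1-o(1)$,
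$$t_V\text{ is typical},\qquad N\le d^{F^*+c_2\delta},\qquad N'\le d^{F'+c_2\delta}.\tag{A.3}$$

**Step 4: An upper bound on the entropy.** Let $q$ be the average, over the clusters of the class, of the probability that $R_{12}\le d^{-s_{12}-\varepsilon}$. On this event, the label of $t_V$ in position 2 belongs to a list determined by $(Y,V)$. The list consists of the labels of rank at most $d^{-s-\varepsilon+O(\delta)}$ seen from $V$, so its size is at most this number.

Distinguish three cases.

- If (A.3) fails, which has probability $o(1)$, there are at most $d^m$ possibilities for $t_V$.
- If (A.3) holds and the label is on the list, specify the label and then a typical tuple through it and $V$. By (A.1), the number of possibilities is at most $d^{-s-\varepsilon+F'+O(\delta)}\le d^{F^*-\varepsilon+O(\delta)}$. This case has probability at least $q-o(1)$.
- Otherwise, there are at most $d^{F^*+O(\delta)}$ possibilities.

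Specifying the case costs at most $\log3$. Therefore
$$H(t_V\mid Y,V)\le\log3+L\big(F^*-\varepsilon q+O(\delta)+o(1)\big).$$
Comparison with (A.2) yields $q\le O(\delta)/\varepsilon+o(1)$.

Summing over classes and ordered pairs of positions bounds the sum in the theorem by $d\,(O(\delta)/\varepsilon+o(1))$. Since $\delta$ is arbitrary, the sum is $o(d)$. ∎

### A.5 Proof of Theorem 4.6

(a) Take $c\delta<\varepsilon/2$. By Proposition 4.3, every pair in a cluster has $s_{ij}\ge\varepsilon$. Lemma A.2, with $x=\varepsilon/2$, shows that for each $v$,
$$\mathcal C(v)\subseteq\mathcal L_v\subseteq N_v$$
with probability $1-o(1)$.

The set $N_v$ is nonrandom and has bounded size. The sample covariances on $N_v$ at lags zero and one have variance $O(1/T)$, so they are consistent. The stationary covariance is at least $K^{-1}I$. Least squares is therefore consistent simultaneously over all subsets of $N_v$. For a subset containing $\mathcal C(v)$, its limit is row $v$ of $A$. Thus, with probability $1-o(1)$, every entry in row $v$ of $\hat A$ has error less than $1/(2K)$.

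Fix a cluster $\mathcal C$ and apply these statements to the boundedly many $v\in\bigcup_{i\in\mathcal C}N_i$. The entries of size at least $1/K$ connect $\mathcal C$ in the output graph, and no row in $\mathcal C$ creates an edge leaving $\mathcal C$.

A row $v\notin\mathcal C$ can create an edge to $i\in\mathcal C$ only if $i\in\mathcal L_v$. Since $\hat s$ is symmetric, this means $v\in\mathcal L_i\subseteq N_i$. Such a row is accurately estimated and creates no edge to $i$. Hence $\mathcal C$ is a connected component.

(b) Put $W_{iv}=1$ when $i$ and $v$ lie in the same output cluster, and $W_{iv}=0$ otherwise. By Proposition 4.3, a cluster with $\tau\sigma(\mathcal C)\le1-\varepsilon$ contains a pair with $\Delta_{ij}\ge\varepsilon$. If that cluster appears in the output, then $R_{ij}\le m\le d^{\Delta_{ij}-\varepsilon/2}$ for large $d$. Apply Theorem 4.5 with $\varepsilon/2$. ∎

### A.6 Proofs for Section 5

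*Proof of Proposition 5.1.* Let $\mathcal P$ partition $S$, and write $f_S=I+E$. Then $E$ is Hermitian and
$$E_{ij}=A_{ij}e^{-\mathrm i\omega}+A_{ji}e^{\mathrm i\omega}+O_m(a^2).$$
Use the expansion $\log\det(I+E)=\operatorname{tr}E-\frac12\|E\|_F^2+O_m(a^3)$ for $S$ and for each part. The traces cancel, so the integrand defining $J$ equals $\sum|E_{ij}|^2+O_m(a^3)$, summed over the separated unordered pairs. The mean of $|E_{ij}|^2$ over $\omega$ is $A_{ij}^2+A_{ji}^2+O_m(a^3)$, and $J$ is half the mean of the integrand. ∎

*Proof of Proposition 5.2.* Put $u=\tau^{-1/2}$ and $E=\hat\Sigma-I$. The eigenvalues of $f$ are $1+O_m(u)$, where in this proof $O_m$ does not depend on $\tau$. For $u$ small enough in terms of $m$, the following hold with probability tending to one:

1. $\max_{v,w}|E_{vw}|\le3u$.
2. $|b_v|\le1.1u$ for every $v\in\mathcal C(i)$.
3. $\|b\|_\infty\le1.5u$, and the number of $v$ with $|b_v|\ge1.35u$ tends to infinity.

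For the first statement, recall that a quadratic form $\xi^\top G\xi$ in a standard Gaussian vector deviates from its mean by more than $2\|G\|_F\sqrt y+2\|G\|_2y$ with probability at most $2e^{-y}$ [2]. For an entry of $\hat\Sigma$, we have $\|G\|_F\le(1+O_m(u))/\sqrt{T-1}$ and $\|G\|_2\le(1+O_m(u))/(T-1)$. The mean of $E_{vw}$ is $O_m(u^2)$. Take $y=2.1L$ and a union bound over the $d^2$ entries.

The second statement holds because $b_v$ concentrates at $A_{iv}+O_m(u^2)$.

For the third, condition on the series in $\mathcal C(i)$. The variables $b_v$ with $v\notin\mathcal C(i)$ are then centered Gaussian, and are independent across clusters. With probability tending to one, their variances are $(1+O_m(u))u^2/L$. There are at least $d/m-1$ other clusters. The claim follows from the Gaussian tail estimates, since $1.35^2/2<1<1.5^2/2$.

Now let $\beta$ minimize (5.2), and put $r=\hat\Sigma\beta-b$ and $\mu=\|r\|_\infty$. Comparison with the zero vector gives $\|\beta\|_1\le1.5\lambda u\le1/26$. Hence $\|E\beta\|_\infty<0.116u$. Among the unboundedly many $v$ with $|b_v|\ge1.35u$, one has $|\beta_v|=o(1)$. Consequently $\mu>1.23u$.

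Suppose that $\beta_j\ne0$ for some $j\in\mathcal C(i)$. We have
$$|r_j-\beta_j|=|(E\beta)_j-b_j|\le1.216u<\mu .$$
So either $|r_j|<\mu$, or $r_j$ has the same sign as $\beta_j$. Move $\beta_j$ toward zero by a small $t>0$. In both cases $|r_j|$ remains at most $\mu$, and every other residual changes by at most $3ut$. The objective therefore decreases by at least $t(1-3\lambda u)>0$, which contradicts optimality. ∎
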